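# The Exact Power of Deep Graph Convolutional Networks to Distinguish Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** After logarithmically many layers, a graph convolutional network (GCN) with bounded weights retains little of its input beyond the degree sequence. We determine how well it can still tell two graphons apart. For every pair of graphons, with no regularity assumption, we compute the limiting total variation distance between the degree sequences of their samples, after an arbitrarily small blurring of the edge probabilities. This gives the optimal limiting error of deep GCNs. The error tends to $0$ if the degree distributions differ. It tends to $1/2$ if the graphons are *twins*, meaning that they share both the degree distribution and an explicit quadratic form. In all other cases it tends to an intermediate value, the error of a test between two Gaussian processes. An analogous trichotomy holds for unblurred samples and the untrained GCN with smooth output noise. Graphons that are Weisfeiler–Leman equivalent are twins, the converse holds under a cyclicity condition, and a generic graphon has no twin but itself. We also construct two analytic graphons that one layer distinguishes with high probability, while deep networks do no better than guessing.

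## I. Introduction

Classifying molecules, connectomes or social networks requires turning a graph into a vector. A graph convolutional network [2] does so by alternating neighborhood averages with linear maps and nonlinearities. Repeated averaging drives the node embeddings toward a limit determined by the stationary distribution of the random walk, that is, by the degrees. This effect is called oversmoothing.

Magner, Baranwal and Hero [1] proposed to measure its cost by a hypothesis test: given the embedding of a graph sampled from one of two graphons, decide which graphon was used. They identified the pairs with equal degree profiles as the difficult ones. However, a sample has $n$ degrees, and their joint law carries more information than their limiting profile. This paper determines how much of that information can be used.

### A. Prior Work

The closest work is [1]. It shows that deep GCNs separate graphons with different degree profiles. For equal profiles it gives a lower bound on the error, with an unspecified constant. That bound concerns auxiliary graph models, in which one sample is edited until its degrees nearly match those of the other. Exponential oversmoothing was also proved in [3].

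At fixed depth, Lipschitz message-passing networks separate exactly the graphons that are not fractionally isomorphic [5]. Fractional isomorphism is the graphon form of Weisfeiler–Leman equivalence, and amounts to equality of all tree densities [4].

Central limit theorems for degree statistics of graphon samples appear in [6], [7] and, for sparse graphs, in [8]. Our quadratic form is the limiting variance in [7]. Tests based on degree and tree statistics are studied in [9], [10]. A central limit theorem for particular statistics bounds total variation distance only from below, so it cannot show that every test fails.

The whole degree sequence is understood for Erdős–Rényi graphs [11], [12], and sharp enumeration formulas are known for dense irregular degree sequences [13]. We know of no earlier determination of the limiting distance between degree sequences of general graphon models. A related question of Sós, about edge counts, is studied in [14].

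### B. Our Contributions

Theorem 1 computes the limiting distance between degree sequences for all pairs of blurred graphons. Its content is that the Gaussian fluctuations of the empirical degree moments are asymptotically sufficient. Ties, gaps, extreme degrees and congruences add nothing.

Theorems 2 and 3 give the limiting error of deep GCNs. Theorem 4 compares the twin relation with Weisfeiler–Leman equivalence. Theorem 5 involves no blurring: the twin pairs form exactly the closure of the pairs whose degree sequences are asymptotically indistinguishable.

The main new tool is Lemma 4. It says that in any dense inhomogeneous random graph with smooth additive vertex effects, the degree sequence is close in total variation to a rounding of the expected degree sequence.

Several ingredients are borrowed. Comparing a mean-field system with independent particles through a likelihood ratio goes back to [15], [16], and our treatment of hidden variables is in the spirit of [17]. We also use Ingster's second moment method [18] and the extraction of fair coins from lattice variables [19]. Equation (9) is a Riccati equation of the kind found in stochastic realization theory [22].

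#### 1) Relation to the earlier error bound

The editing in [1] depends on both hypotheses and forces the degrees to agree. Our blurring is a single random operation that ignores the hypotheses, and its output is again an exact graphon sample. Some smoothing is necessary for the trichotomy, as Section IV-C shows.

## II. Notation and Model

### A. Asymptotic notation and norms

Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean or $L^2$ norm and $\|\cdot\|_\infty$ for the largest absolute entry. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_{col}$ is the largest $\ell_1$ norm of a column.

We write $X\approx Y$ if the total variation distance $d_{TV}$ between the laws of $X$ and $Y$ tends to $0$. For vectors with $n$ independent coordinates, this holds if the squared Hellinger distances between corresponding coordinates are uniformly $o(1/n)$. A random vector $X$ is *$v$-subgaussian* if $\mathbb E e^{\langle\theta,X\rangle}\le e^{v\|\theta\|^2}$ for all $\theta$.

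Let $\rho(t)\propto\exp(-1/(1-t^2))$ be the standard bump density on $(-1,1)$. We use only that $\rho$ is even, smooth, supported in $[-1,1]$, and satisfies
$$|\rho^{(k)}|\le C_{k,\omega}\,\rho^{\omega}\qquad(k\ge1,\ 0<\omega<1).\tag{1}$$

### B. Graph Convolutional Networks

Let $G$ have adjacency matrix $A$, degree vector $D\in\mathbb Z^n$ and random walk matrix $\hat A$. As in [1], a $K$-layer GCN computes
$$M^{(j)}=\sigma\big(\hat AM^{(j-1)}\Theta^{(j-1)}\big),\qquad \hat H=\tfrac1n\mathbf 1^TM^{(K)},$$
where the $n\times n$ matrices $M^{(0)}$ and $\Theta^{(j)}$ do not depend on $G$.

The network is *norm-constrained* if, for a constant $C$, all $k\le l$ and all real $x$,
$$\|M^{(0)}\|_{col}\le C,\quad \prod_{j=k}^{l}\|\Theta^{(j)}\|_{col}\le C,\quad |\sigma(x)|\le|x|,\quad|\sigma(x)-x|\le C|x|^3 .$$
For example, $\sigma=\tanh$ is allowed. The network is *plain* if $\sigma$ and all its matrices are identities.

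### C. Graphons

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. To sample from it, draw independent points $x_1,\dots,x_n$ and join each pair $i,j$ independently with probability $W(x_i,x_j)$. We identify graphons at cut distance zero. The resulting space is compact, finite graphs are dense in it, and homomorphism densities are continuous on it [21].

Write $(Wg)(x)=\int W(x,y)g(y)\,dy$. The degree function is $d_W=W1$, its law is $\nu_W$, and its mean is $\bar d_W$.

For $0<\varepsilon<1$, the *blurred graphon* is
$$W^\varepsilon\big((x,u),(x',u')\big)=(1-\varepsilon)W(x,x')+\varepsilon\Big(\frac12+\frac{u+u'}8\Big),$$
where the new coordinate $u$ is independent of $x$ and has density $\rho$. Thus each pair is resampled with probability $\varepsilon$, with a bias depending on random attributes of its endpoints. The values of $W^\varepsilon$ lie in $[\varepsilon/4,1-\varepsilon/4]$ and differ from those of $W$ by at most $\varepsilon$.

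### D. Main Hypothesis Testing Problem

A fair coin selects one of two graphons, and a sample from it is passed through a GCN. We observe $H=\hat H+\epsilon_{res}U$. The coordinates of $U$ are independent, and are either uniform on $[-1,1]$, as in [1], or have density $\rho$. The least error probability of a test is
$$\mathrm{err}_n=\tfrac12\big(1-d_{TV}(H^0,H^1)\big),$$
where superscripts indicate the hypothesis.

Suppose both graphons are at least $\ell>0$, and $\epsilon_{res}\ge n^{-r}$ for a constant $r>0$. We call the network *deep* if $K\ge C(\ell,r)\log n$ for a sufficiently large constant and, unless $\sigma$ is the identity, $K=o(n^2\epsilon_{res})$. At the resolution $\epsilon_{res}=\Theta(1/n)$ used in [1], the second condition reads $K=o(n)$.

## III. Main Results

### A. Notation and definitions

For a bounded symmetric kernel $W$ and a polynomial $f$, put
$$\Phi_Wf=f(d_W)+W\big(f'(d_W)\big),\qquad \Gamma_W(f)=\operatorname{Var}(\Phi_Wf).$$
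The first term of $\Phi_Wf$ is the contribution of a vertex to $\sum_if(D_i/n)$ through its own degree. The second is its contribution through the degrees of its neighbors.

**Definition 1.** Graphons $W_0,W_1$ are *twins* if $\nu_{W_0}=\nu_{W_1}$ and $\Gamma_{W_0}=\Gamma_{W_1}$.

For a nonnegative quadratic form $\Gamma$ on polynomials modulo constants, let $\mathcal N(\Gamma)$ be the law of the centered Gaussian sequence $(\xi_k)_{k\ge1}$ with $\operatorname{Var}\sum a_k\xi_k=\Gamma(\sum a_kt^k)$. We write $\mathrm{id}$ for the polynomial $t$.

**Definition 2.** A graphon $W$ is *equitable* if, for each bounded Borel $g$ on $[0,1]$, there is a bounded Borel function $Bg$ with $W(g(d_W))=(Bg)(d_W)$ almost everywhere. It is *cyclic* if, in addition, for some choice of these functions, the sequence
$$g_0=1,\qquad g_{k+1}(t)=\int_0^tg_k(s)\,ds+(Bg_k)(t)$$
spans a dense subspace of $L^2(\nu_W)$.

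Graphons with injective degree function are equitable, as are block models with distinct block degrees. Every rank-one graphon is cyclic: $Bg$ is a multiple of $\mathrm{id}$, so $g_k$ is a polynomial of degree $k$.

### B. Statement of results

**Theorem 1 (Distance between degree sequences).** *Let $W_0,W_1$ be any graphons and let $0<\varepsilon<1$. Let $D^b$ be the degree vector of an $n$-vertex sample from $W_b^\varepsilon$. Then $\tau=\lim d_{TV}(D^0,D^1)$ exists, and:*

1. *If $\nu_{W_0}\neq\nu_{W_1}$, then $\tau=1$.*
2. *If $\nu_{W_0}=\nu_{W_1}$, then $D^0$ and $D^1$ are mutually contiguous and*
$$\tau=d_{TV}\big(\mathcal N(\Gamma_{W_0^\varepsilon}),\,\mathcal N(\Gamma_{W_1^\varepsilon})\big)<1 .$$
3. *$\tau=0$ if and only if $W_0$ and $W_1$ are twins.*

**Remark 1.** Whether $\tau$ is $0$, $1$ or in between does not depend on $\varepsilon$. The degrees are observed exactly, and the graphons need only be measurable.

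**Theorem 2 (Optimal error of deep GCNs).** *In testing $W_0^\varepsilon$ against $W_1^\varepsilon$, with either noise distribution, every deep norm-constrained GCN has*
$$\mathrm{err}_n\ge\frac{1-\tau}2-o(1).$$
*The deep plain GCN with $\epsilon_{res}=n^{-5}$ has $\mathrm{err}_n\to(1-\tau)/2$.*

The next result leaves the graphs untouched and uses the resolution of [1]. Fix $a>0$. For a kernel $V$ with $\bar d_V=1$, and $u\sim\rho$, define
$$\Gamma^a_V(f)=\int\operatorname{Var}f(t+au)\,d\nu_V(t)+\Gamma_V(F-c_F\,\mathrm{id}),$$
where $F(t)=\mathbb Ef(t+au)$ and $c_F=\int tF'(t)\,d\nu_V(t)$.

**Theorem 3 (Unblurred samples).** *Let $W_0,W_1\ge\ell>0$ and $V_b=W_b/\bar d_{W_b}$. Consider the deep plain GCN with $\epsilon_{res}=a/n$ and noise density $\rho$. If $\nu_{V_0}\ne\nu_{V_1}$, then $\mathrm{err}_n\to0$. Otherwise*
$$\mathrm{err}_n\to\tfrac12\Big(1-d_{TV}\big(\mathcal N(\Gamma^a_{V_0}),\mathcal N(\Gamma^a_{V_1})\big)\Big)>0 .$$
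*This limit is $1/2$ exactly when $\Gamma_{V_0}(f)=\Gamma_{V_1}(f)$ for all polynomials with $\int tf'(t)\,d\nu_{V_0}(t)=0$. In particular, it is $1/2$ for twins.*

We next describe the twin relation.

**Theorem 4 (Structure of twins).**

1. *Fractionally isomorphic graphons are twins.*
2. *Let $W$ be equitable, and suppose that $W$ is cyclic or that $\nu_W$ is singular with respect to Lebesgue measure. Then every twin of $W$ is equitable with the same operator $B$, and is fractionally isomorphic to $W$.*
3. *Fix $0\le\ell<1$. In the space of graphons with values in $[\ell,1]$, those with no other twin in that space form a dense $G_\delta$ set.*

**Theorem 5 (Indistinguishable pairs).** *Let $\mathcal I$ be the set of pairs of graphons whose unblurred sample degree vectors satisfy $D^0\approx D^1$. The closure of $\mathcal I$ in cut distance is the set of twin pairs. Every pair of non-twins has $\liminf d_{TV}(D^0,D^1)>0$.*

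**Remark 2.** By Theorems 4 and 5, the degree sequence of a single sample from a generic graphon gives a nonvanishing advantage against each other graphon. This includes those with the same degree profile.

## IV. Examples

### A. Stochastic block models

The hard instances of [1] are two-block models with the same block sizes and block degrees, but different edge probabilities. If the two block degrees differ, Theorem 4(2) shows that such models are not twins. The optimal limiting error in Theorem 2 is then strictly between $0$ and $1/2$. If the two block degrees coincide, the models are regular and hence fractionally isomorphic. The limiting error is then $1/2$.

### B. A pair for which depth removes all information

Let $c=1/10$, $\lambda=1/6$ and $\varphi(x)=\sqrt2\cos2\pi x$. On $[0,1]^2$ define
$$W_*(x,y)=\tfrac12+c(x+y-1)+\frac c\pi\sin2\pi(x+y),\qquad W_\pm=W_*\pm\lambda\varphi(x)\varphi(y).$$
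Both $W_\pm$ take values in $[0.03,0.97]$ and have degree function $d(x)=\frac12+c(x-\frac12)$.

These graphons are twins. Put $\psi(x)=\int_0^x\varphi$. Direct integration gives $W_*\varphi=c\psi$. For a polynomial $f$, let $g=f'(d)$. Integration by parts gives $\langle\varphi,f(d)\rangle=-c\langle\psi,g\rangle$, so $\langle\varphi,\Phi_{W_*}f\rangle=0$. Hence, for both signs,
$$\Gamma_{W_\pm}(f)=\Gamma_{W_*}(f)+\lambda^2\langle\varphi,g\rangle^2 .$$
By Theorem 2, every deep norm-constrained GCN has error tending to $1/2$ on $W_\pm^\varepsilon$. By Theorem 3, so does the deep plain GCN with smooth noise on $W_\pm$ themselves.

Now take the one-layer plain GCN with $\epsilon_{res}=1/n$, and allow $0\le\varepsilon<1$. Let $d^\varepsilon$ be the common degree function of $W^\varepsilon_\pm$. Since $n\hat H_j=\sum_iA_{ij}/D_i$, Hoeffding's inequality and the law of large numbers give
$$n\|H\|^2\to\|W^\varepsilon_\pm(1/d^\varepsilon)\|^2+\mathbb EU_1^2$$
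in probability. With $\chi(x)=\mathbb E_u[1/d^\varepsilon(x,u)]$, the two limits differ by $4(1-\varepsilon)^2\lambda c\langle\varphi,\chi\rangle\langle\psi,\chi\rangle$. Both inner products are positive, because $\chi$ is strictly convex and strictly decreasing. So one layer has error tending to $0$.

The tree densities $\langle d^2,W_\pm d^2\rangle$ differ by $2\lambda\langle\varphi,d^2\rangle^2>0$. Thus twins need not be fractionally isomorphic.

### C. The role of smoothing

Let $W_0=\frac12$ and $W_1=\frac12+\frac14s(x)s(y)$, where $s=\pm1$ has mean zero. These graphons are regular, hence twins. Let $\bar D$ be the average degree and $Q_n=n^{-2}\sum_i(D_i-\bar D)^2$.

A second moment calculation, conditional on the latent points, shows that $Q_n\to\frac14$ under $W_0$. Under $W_1$ it converges in law to $(3+\xi^2)/16$, with $\xi$ standard normal. These limits are mutually singular, so $d_{TV}(D^0,D^1)\to1$. Theorem 1 therefore fails at $\varepsilon=0$.

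Likewise, Theorem 3 fails for uniform noise. For uniform $U_1$ and $|z|\le2a$ we have $\mathbb E(|z+aU_1|-a)_+=z^2/(4a)$, with variance $O(|z|^3)$. Taking $z=D_i/\bar D-1$ gives $a\sum_i(|nH_i-1|-a)_+=Q_n+o_P(1)$, so $Q_n$ can be read from the output.

## V. Proofs

### A. Proof of Theorem 1

The lower bound on the distance comes from a central limit theorem. For the upper bound, we first remove the randomness of the edges (Lemma 4), and then analyze the expected degrees (Lemma 5). Throughout, $\kappa=n^{-1/100}$ and $Z$ is a standard Gaussian vector in $\mathbb R^n$.

We use Hoeffding's projection formula: if $k$ is bounded and $\int k(x,y)\,dy=0$ for all $x$, then
$$n^{-3/2}\sum_{i,j}k(x_i,x_j)=n^{-1/2}\sum_j\int k(x,x_j)\,dx+o_P(1).\tag{2}$$
The first lemma is known [7]. We include its short proof.

**Lemma 1.** *For samples from any graphon $W$, the sequence $\big(n^{-1/2}\sum_i[(D_i/n)^k-\int t^kd\nu_W]\big)_{k\ge1}$ converges in law to $\mathcal N(\Gamma_W)$.*

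*Proof.* Write $d_i=d_W(x_i)$. Since $\mathbb E\sum_i(D_i/n-d_i)^2=O(1)$, every polynomial $f$ satisfies
$$n^{-1/2}\sum_if(D_i/n)=n^{-1/2}\sum_if(d_i)+n^{-3/2}\sum_{i,j}f'(d_i)(A_{ij}-d_i)+o_P(1).$$
Replacing $A_{ij}$ by $W(x_i,x_j)$ introduces an error with second moment $O(1/n)$. Now apply (2) and the central limit theorem. ∎

**Lemma 2 (Smooth noise).** *Fix $\beta>0$. Let $v\in\mathbb R^n$ have independent coordinates distributed as $\beta u$, with $u\sim\rho$. Let $\rho_\beta$ be their density, $\varsigma=-\rho_\beta'/\rho_\beta$, and $I_\beta=\mathbb E\varsigma(v_1)^2$.*

1. *$d_{TV}(v+\theta,v)\le C\|\theta\|$ for every $\theta\in\mathbb R^n$.*
2. *If $\|\theta\|=O(1)$ and $\|\theta\|_\infty\to0$, then $v+\theta$ and $v$ are mutually contiguous, and*
$$\sum_i\log\frac{\rho_\beta(v_i-\theta_i)}{\rho_\beta(v_i)}=\sum_i\theta_i\varsigma(v_i)-\frac{I_\beta}2\|\theta\|^2+o_P(1).$$
3. *$v\approx c+\kappa^2Z$ for a random $c\in[-\beta,\beta]^n$ independent of $Z$.*

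*Proof.* By (1), $I_\beta<\infty$. The first two parts are the standard Hellinger bound and local asymptotic normality for location families with finite Fisher information [20, Ch. VI].

For the third, let $P_t$ denote convolution with $N(0,t)$, and put
$$\tilde\rho_t=\sum_{k<100}(-t/2)^k\rho_\beta^{(2k)}/k!.$$
The derivative in $t$ of $P_t\tilde\rho_t$ telescopes to a constant times $t^{99}P_t\rho_\beta^{(200)}$. Hence $\|P_t\tilde\rho_t-\rho_\beta\|_{L^1}=O(t^{100})$.

By (1), $|\tilde\rho_t-\rho_\beta|\le Ct\rho_\beta^{99/100}$. So $\tilde\rho_t$ is negative only where $\rho_\beta=O(t^{100})$, and there $|\tilde\rho_t|=O(t^{100})$. Take $t=\kappa^4$, and draw the $c_i$ independently from the normalized positive part of $\tilde\rho_t$. The error in total variation is $O(n^{-4})$ per coordinate. ∎

**Lemma 3 (Perturbations of a Gaussian vector).**

1. *Let $R$ be centered and independent of $Z$, with $\|R\|^2\le Cs$. Then*
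$$\chi^2\big(R+\sqrt sZ\,\big\|\,\sqrt sZ\big)\le e^C\|\operatorname{Cov}R\|_F^2/s^2.$$
2. *Let $(P,\mu)$ be a random matrix and vector, independent of $Z$. Suppose that each is $O(\kappa^{-4}/n)$-subgaussian, using the Frobenius inner product for $P$, and that $\|P\|_{op}\le\kappa^{-2}n^{-1/2}$ w.h.p. Then $(I+P)Z+\mu\approx Z$.*

*Proof.* Primes denote independent copies. In the first part, the divergence equals $\mathbb Ee^{\langle R,R'\rangle/s}-1$. Use $e^x\le1+x+e^Cx^2$ for $|x|\le C$, together with $\mathbb E\langle R,R'\rangle=0$ and $\mathbb E\langle R,R'\rangle^2=\|\operatorname{Cov}R\|_F^2$.

For the second part, let $\mathcal A$ be the event that $\|P\|_{op}\le\kappa^{-2}n^{-1/2}$ and $\|\mu\|\le\kappa^{-3}$. It holds w.h.p., since $\mathbb E\|\mu\|^2=O(\kappa^{-4})$. On $\mathcal A$ we have $\|P\|_F\le\kappa^{-2}$ and $\|PP^T\|_F=o(1)$. We may therefore replace the conditional covariance $(I+P)(I+P)^T$ by $I+S$, where $S=P+P^T$.

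Let $\phi_{\mu,S}$ be the density of $N(\mu,I+S)$, and let $\phi=\phi_{0,0}$. Gaussian integration gives
$$\int\frac{\phi_{\mu,S}\,\phi_{\mu',S'}}{\phi}=\frac{\exp\big(\mu^T(I-S'S)^{-1}\mu'+\frac12\mu^TS'(I-SS')^{-1}\mu+\frac12\mu'^TS(I-S'S)^{-1}\mu'\big)}{\sqrt{\det(I-SS')}}.$$
On $\mathcal A\cap\mathcal A'$ this equals
$$\exp\big(\operatorname{tr}(PS')+\langle\mu,\mu'\rangle+O(\kappa^{-8}n^{-1/2})\big).$$
Condition on the primed variables. By Cauchy–Schwarz and the subgaussian bounds, the expectation of $\exp(\operatorname{tr}(PS')+\langle\mu,\mu'\rangle)$ is at most $\exp(O(\kappa^{-10}/n))$ on $\mathcal A'$.

Thus $p=\mathbb E[\mathbf 1_{\mathcal A}\phi_{\mu,S}]$ satisfies $\int p^2/\phi\le1+o(1)$ and $\int p=1-o(1)$. It follows that $\int(p-\phi)^2/\phi\to0$. ∎

A degree sequence has even sum, so we use a rounding that respects parity. Given $y\in\mathbb R^n$, draw $r$ uniformly from the vectors in $\{0,1\}^n$ with even sum. Let $\mathrm{Round}(y)$ be the point of $r+2\mathbb Z^n$ nearest to $y$.

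**Lemma 4 (Degrees are rounded expected degrees).** *Fix $\delta,\beta>0$, and let $v$ be as in Lemma 2. Let $(b_{ij})$ be symmetric, with entries in $[\delta+2\beta,\,1-\delta-2\beta]$. Given $v$, let $G$ have independent edges with probabilities $b_{ij}+v_i+v_j$, and put $m=\mathbb E[D\mid v]$. Then $D\approx\mathrm{Round}(m)$, uniformly in $(b_{ij})$.*

The statement compares unconditional laws. It would be false conditionally on $v$.

*Proof.* Put $T=(n-2)I+\mathbf 1\mathbf 1^T$, so that $\|T^{-1}\|_{op}=1/(n-2)$.

**Step 1: Labeling the pairs.** By Lemma 2(3), we may replace $v$ by $c+\kappa^2Z$ and condition on $c$. Put $q_{ij}=b_{ij}+c_i+c_j\in[\delta,1-\delta]$ and $q_i=\sum_{j\ne i}q_{ij}$. Let $p_i$ be $\frac12+\kappa Z_i$, clipped to $[0,1]$. W.h.p. nothing is clipped, so we may use the edge probabilities $q_{ij}+\kappa(p_i+p_j-1)$. With $q=(q_i)$, our goal is
$$D\approx\mathrm{Round}(q+\kappa^2TZ).\tag{3}$$

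Generate $G$ by first giving each pair $\{i,j\}$ an independent label, as follows.

| Label | Probability of label | Probability of edge |
|---|---|---|
| owned by $i$ | $\kappa$ | $p_i$ |
| owned by $j$ | $\kappa$ | $p_j$ |
| color 1, 2 or 3 | $\delta/3$ each | $1/2$ |
| free | $1-2\kappa-\delta$ | $(q_{ij}-\kappa-\delta/2)/(1-2\kappa-\delta)$ |

The last entry lies in $[0,1]$ for large $n$. Let $O_{ij}$ indicate that $i$ owns $\{i,j\}$, and put $k_i=\sum_jO_{ij}$.

Fix in advance a family of edge-disjoint rooted triangles in the complete graph, with $\lfloor n/200\rfloor$ rooted at each vertex. To build it greedily, choose non-root corners only among vertices that meet at most $n/8$ used edges. This excludes at most $0.24n$ vertices. No vertex ever meets more than $n/7$ used edges, so a choice is always available.

Take an even integer $s=\Theta(n)$ with $s/n$ sufficiently small in terms of $\delta$. By Chernoff's bound and the Hamiltonicity of dense random graphs [23], the labeling w.h.p. has three properties:

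- $\kappa n/2\le k_i\le2\kappa n$ for all $i$.
- Colors 1 and 2 each contain a Hamilton cycle. Choose one in each, and call their union $\mathcal H$.
- Each vertex is the root of at least $5s$ triangles of the family that lie entirely in color 3.

In Steps 2–4 we condition on such a labeling.

**Step 2: Removing the binomial noise of the owners.** The edges owned by $i$ are generated by drawing $o_i\sim\mathrm{Bin}(k_i,p_i)$ and then a uniform set of $o_i$ owned pairs. We claim that $o_i$ may be replaced by $o_i'$, the unbiased random rounding of $k_ip_i$ to an adjacent integer. Both families have independent coordinates, so it suffices to compare the unconditional laws of $o_i$ and $o_i'$.

Write $k=k_i$, and let $g$ be the density of $N(\frac12,\kappa^2)$. Consider an integer $o$ with $y=o/k=\frac12+\kappa z$ and $|z|\le\log n$. Then
$$\mathbb P(o_i=o)=\frac{\mathbb Eg(y+\Delta)}{k+1},\qquad\mathbb P(o_i'=o)=\frac{\mathbb Eg(y+\Delta')}k,$$
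where $y+\Delta\sim\mathrm{Beta}(o+1,k-o+1)$ and $|\Delta'|\le1/k$.

Both $\mathbb E\Delta$ and $\mathbb E\Delta^2$ are $O(1/k)$. Since this beta variable is a uniform order statistic, Hoeffding's inequality gives $\mathbb P(|\Delta|>k^{-1/2}\log^2n)\le e^{-\Omega(\log^4n)}$. Also,
$$\frac{g(y+\Delta)}{g(y)}=\exp\Big(-\frac{z\Delta}\kappa-\frac{\Delta^2}{2\kappa^2}\Big)\le e^{z^2/2}.$$
Expanding to second order shows that both probabilities equal
$$\frac{g(y)}k\Big(1+O\Big(\frac{\log^2n}{k\kappa^2}\Big)\Big).$$
The remaining values of $o$ have mass $n^{-\omega(1)}$ under both laws. So the squared Hellinger distance is $O(n^{-2}\kappa^{-6}\log^4n)=o(1/n)$, which proves the claim.

After this replacement, the edges owned by $i$ contribute to $D$ the vector
$$p_i\sum_jO_{ij}(e_i+e_j)+R_i,\qquad\mathbb E[R_i\mid Z_i]=0,$$
where $e_1,\dots,e_n$ is the standard basis. The pairs $(Z_i,R_i)$ are independent.

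Each $R_i$ is supported on $k_i+1$ coordinates and has entries in $[-1,1]$. Given $Z_i$, the indicators of the chosen pairs are exchangeable, and their sum $o_i'$ has variance at most $1/4$. The off-diagonal covariances of $R_i$ are therefore $O(1/k_i)$, and
$$\|R_i\|^2=O(\kappa n),\qquad\|\operatorname{Cov}(R_i\mid Z_i)\|_F^2=O(\kappa n).\tag{4}$$

Moreover, $R_i$ is $O(1)$-subgaussian. The rounding contributes a centered vector of bounded norm. Given $o_i'$, the indicators are negatively associated, so Hoeffding's lemma applies to the positive and negative parts of $\theta$ separately. Cauchy–Schwarz combines the two bounds.

**Step 3: Leaving the lattice.** Call a color-3 triangle $(i;a,b)$ of the family *active* if its edge set in $G$ is $\{ia,ib\}$ or $\{ab\}$. This has probability $1/4$. Both states contribute $1$ to the degrees of $a$ and $b$, and they contribute $1\pm1$ to the degree of $i$.

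Select the first $s$ active triangles at each root, or all of them if there are fewer. Let $J_i$ be the sum of the signs of those selected at $i$. Let $J'$ be the degree vector of $G\cap\mathcal H$ minus $2\cdot\mathbf 1$, and put $X=D-J-J'$.

Let $\mathcal F$ record which triangles are active, and the states of all pairs outside $\mathcal H$ and the selected triangles. Then $X$ is $\mathcal F$-measurable. Given $\mathcal F$, the selected signs and the edges of $\mathcal H$ are independent fair coins. W.h.p. every root has $s$ selected triangles, and then $\sum_iX_i$ is even. Condition on such an outcome of $\mathcal F$.

Let $\zeta\sim N(0,sI)$ be independent of everything else. For even $j$ with $|j|\le\sqrt s\log n$, Stirling's formula shows that $\mathbb P(J_i=j)$ and $\mathbb P(|\zeta_i-j|<1)$ both equal
$$2(2\pi s)^{-1/2}e^{-j^2/2s}\big(1+O(n^{-1}\log^4n)\big).$$
The squared Hellinger distance is again $o(1/n)$. We may thus replace $D$ by the point of $X+J'+2\mathbb Z^n$ nearest to $X+J'+\zeta$.

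Since $\mathcal H$ is connected, $J'\bmod2$ is uniform among binary vectors with even sum. Given $J'\bmod2$, the edge set of $G\cap\mathcal H$ is uniform on a coset of the cycle space of $\mathcal H$. The dual of that space is the cut space, and each nonempty cut has at least four edges. So the edge indicators remain fair and pairwise independent.

Conditionally on its parity, $J'$ is therefore centered, with $\|J'\|^2\le4n$ and $\|\operatorname{Cov}J'\|_F^2=O(n)$. Lemma 3(1) gives
$$(J'\bmod2,\ J'+\zeta)\approx(J'\bmod2,\ \zeta).$$
Adding $X$ preserves the uniform distribution of the parity vector. We conclude that
$$D\approx\mathrm{Round}(X+\zeta).\tag{5}$$

Now remove the conditioning on $\mathcal F$. Let $L=\sum_{i\ne j}O_{ij}(e_i+e_j)e_i^T$. Let $q^*$ be the expected degree vector given the labels, with all $p_i$ set to $1/2$. Then
$$X=q^*+L(p-\tfrac12\mathbf 1)+\sum_iR_i+N.$$
Here $N$ is the conditional expectation, given $\mathcal F$, of the centered degree vector of the unowned edges. It is independent of all $(Z_i,R_i)$. By Jensen's inequality and Hoeffding's lemma, it is $O(n)$-subgaussian.

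**Step 4: Making the noise independent of $Z$.** Write $\mathsf I$ for mutual information. The chain rule and the independence of the pairs $(Z_i,R_i)$ give
$$\mathsf I\Big(Z;\sum_jR_j+\zeta\Big)\le\sum_i\mathsf I\Big(Z_i;\ \sum_jR_j+\zeta,\ (Z_j,R_j)_{j\ne i}\Big)=\sum_i\mathsf I(Z_i;R_i+\zeta).$$
Each term is at most the expected $\chi^2$ divergence of the law of $R_i+\zeta$ given $Z_i$ from the law of $\zeta$. By (4) and Lemma 3(1), this is $O(\kappa/n)$. The sum is $O(\kappa)=o(1)$.

By Pinsker's inequality, we may replace $\sum_iR_i$ in $X+\zeta$ by a copy $\tilde R$ independent of $(Z,N,\zeta)$. This copy is $O(n)$-subgaussian. We may also replace $p-\frac12\mathbf 1$ by $\kappa Z$.

**Step 5: Absorbing the noise.** Average over the labeling, setting $N=\tilde R=0$ for the exceptional labelings. We have shown that
$$X+\zeta\approx q+\kappa LZ+\Xi,\qquad\Xi=(q^*-q)+N+\tilde R+\zeta,$$
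where $(L,\Xi)$ is independent of $Z$. The vector $q^*-q$ is a sum over pairs of independent, bounded, centered multiples of $e_i+e_j$. Hence $\Xi$ is $O(n)$-subgaussian. Since $\mathbb EL=\kappa T$, write
$$\kappa LZ+\Xi=\kappa^2T\big((I+P)Z+\mu\big),\qquad P=(\kappa T)^{-1}(L-\mathbb EL),\quad\mu=(\kappa^2T)^{-1}\Xi.$$

We check the hypotheses of Lemma 3(2). The vector $\mu$ is $O(\kappa^{-4}/n)$-subgaussian. For any matrix $S$, put $\tilde S=ST^{-1}$. Then
$$\operatorname{tr}(PS)=\kappa^{-1}\sum_{i\ne j}(O_{ij}-\kappa)(\tilde S_{ii}+\tilde S_{ij}).$$
The terms belonging to different pairs are independent, so Hoeffding's lemma shows that $P$ is $O(\kappa^{-2}/n)$-subgaussian.

The diagonal entries of $L-\mathbb EL$ are w.h.p. at most $\sqrt n\log n$ in absolute value. Each of its two triangular parts has independent bounded centered entries, and so has spectral norm $O(\sqrt n)$ w.h.p. [24, Thm. 4.4.5]. Thus $\|P\|_{op}\le\kappa^{-2}n^{-1/2}$ w.h.p.

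Lemma 3(2) now gives $X+\zeta\approx q+\kappa^2TZ$. With (5), this proves (3). All estimates were uniform in $(b_{ij})$ and $c$. ∎

It remains to compare expected degree vectors. These have the following form.

**Lemma 5 (Mean-field location models).** *Let $x_1,\dots,x_n$ be i.i.d., and let $v$ be as in Lemma 2 and independent of them. Consider*
$$Y_i=a(x_i)+\frac1n\sum_jk(x_i,x_j)+r_i+v_i.$$
*Here $a$ and $k$ are bounded, $\int k(x,y)\,dy=0$ for all $x$, and $r$ is a function of $(x_j)$ with $\|r\|=o_P(1)$. For a polynomial $f$, let $F(t)=\mathbb Ef(t+v_1)$ and*
$$\Gamma(f)=\operatorname{Var}\Big(f(a(x_1)+v_1)+\int F'(a(x))\,k(x,x_1)\,dx\Big).\tag{6}$$
*Suppose two such models have the same $\beta$ and the same law of $a(x_1)$. Then $Y^0$ and $Y^1$ are mutually contiguous, and*
$$d_{TV}(Y^0,Y^1)\to d_{TV}\big(\mathcal N(\Gamma^0),\mathcal N(\Gamma^1)\big)<1.$$

*Proof.* By Lemma 2(1), we may take $r=0$. Let $Q$ be the law of $a(x_1)+v_1$, and put $\theta_i=n^{-1}\sum_jk(x_i,x_j)$. Then $\|\theta\|=O_P(1)$ and $\|\theta\|_\infty=o_P(1)$. Applying Lemma 2(2) conditionally on $(x_j)$ shows that each model is mutually contiguous with $Q^n$. In particular, $\limsup d_{TV}(Y^0,Y^1)<1$.

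Let
$$S_n=\Big(n^{-1/2}\sum_i\big[Y_i^j-\textstyle\int t^jdQ\big]\Big)_{j\ge1},$$
where $Y_i^j$ is the $j$th power. Taylor expansion and (2) show that $S_n$ converges in law to $\mathcal N(\Gamma)$. Under $Q^n$ it converges to a Gaussian law $\gamma$. Total variation is lower semicontinuous under weak convergence, which gives the lower bound on $\liminf d_{TV}(Y^0,Y^1)$.

For the upper bound, write $\|\cdot\|_{var}$ for the variation norm of a signed measure.

*Claim.* For each model and each $\eta>0$, there is a bounded continuous function $\psi$ such that
$$\limsup\big\|\mathrm{law}(Y)-\psi(S_n)\,Q^n\big\|_{var}\le\eta.\tag{7}$$

Replacing $k$ by another admissible kernel $k'$ moves $\theta$ by a vector of mean squared norm at most $\|k-k'\|_{L^2}^2+O(1/n)$. By Lemma 2(1), it suffices to prove the claim for a finite sum $k(x,y)=\sum_l\varphi_l(x)\chi_l(y)$, with bounded factors and centered $\chi_l$.

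Work under the reference measure in which $Y_i=a(x_i)+v_i$. The absolutely continuous part of the model's joint law of $(x,Y)$ has density
$$\Lambda_n=\prod_i\frac{\rho_\beta(v_i-\theta_i)}{\rho_\beta(v_i)}.$$
Let $\xi_l=n^{-1/2}\sum_i\chi_l(x_i)$ and $\xi'_l=n^{-1/2}\sum_i\varsigma(v_i)\varphi_l(x_i)$. Let $\Sigma$ be the Gram matrix of the $\varphi_l$. Lemma 2(2) gives
$$\Lambda_n=\Psi(\xi,\xi')+o_P(1),\qquad\Psi(\xi,\xi')=\exp\big(\langle\xi,\xi'\rangle-\tfrac12I_\beta\,\xi^T\Sigma\xi\big).$$

Since $\mathbb E\varsigma(v_1)=0$, the vectors $\xi$ and $\xi'$ converge to independent Gaussians, the second with covariance $I_\beta\Sigma$. The limit of $\Lambda_n$ therefore has mean $1$. As $\mathbb E\Lambda_n\le1$, the sequence $\Lambda_n$ is uniformly integrable and the singular mass tends to zero. At arbitrarily small cost, we may replace $\Lambda_n$ by $\Psi_M(\xi,\xi')$, where $\Psi_M=\min(\Psi,M)$.

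Passing to the law of $Y$ means taking conditional expectation given $Y$. Write $(\xi,\xi')=n^{-1/2}\sum_it(x_i,Y_i)$, where $t$ is centered and square integrable. Let $\bar t(y)=\mathbb E[t(x_1,Y_1)\mid Y_1=y]$.

Given $Y$, the vectors $t(x_i,Y_i)-\bar t(Y_i)$ are independent and centered. By the strong law, their average covariance converges and Lindeberg's condition holds, almost surely. Their normalized sum thus converges conditionally to a fixed Gaussian vector $\xi''$. Consequently,
$$\mathbb E[\Psi_M(\xi,\xi')\mid Y]-\tilde\psi\Big(n^{-1/2}\sum_i\bar t(Y_i)\Big)\to0\quad\text{in }L^1,\qquad\tilde\psi(z)=\mathbb E\Psi_M(z+\xi'').$$
Here we used that the argument of $\tilde\psi$ is tight, and that the convergence of the conditional expectations is uniform over bounded shifts.

Since $Q$ has compact support, $\bar t$ can be approximated in $L^2(Q)$ by centered polynomials. The normalized sum changes by the same amount in $L^2$, and $\tilde\psi$ is bounded and continuous. This proves (7).

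Apply the claim to both models. Pushing (7) forward by $S_n$ and taking weak limits gives $\|\mathcal N(\Gamma^b)-\psi_b\gamma\|_{var}\le\eta$. Hence
$$\limsup d_{TV}(Y^0,Y^1)\le\tfrac12\int|\psi_0-\psi_1|\,d\gamma+\eta\le d_{TV}\big(\mathcal N(\Gamma^0),\mathcal N(\Gamma^1)\big)+2\eta.$$
Let $\eta\to0$. ∎

We now complete the proof of Theorem 1. For either graphon, put $w=(1-\varepsilon)W+\varepsilon/2$, $e=d_w$, $\bar e=\bar d_w$ and $v=\varepsilon u/8$. Then $W^\varepsilon=w(x,x')+v+v'$, with degree function $e(x)+v$.

*Part 1.* The moments of $e+v$ determine those of $d_W$. If $\nu_{W_0}\ne\nu_{W_1}$, Lemma 1 shows that some empirical degree moment has different limits under the two hypotheses. So $\tau=1$.

*Part 2.* Lemma 1 gives the lower bound on $\liminf d_{TV}(D^0,D^1)$. For the upper bound, apply Lemma 4 conditionally on $(x_i)$, with $b_{ij}=w(x_i,x_j)$, $\beta=\varepsilon/8$ and $\delta=\varepsilon/4$. It gives $D\approx\mathrm{Round}(TY)$, where $Y=T^{-1}m$.

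Since $T^{-1}=(n-2)^{-1}\big(I-\mathbf 1\mathbf 1^T/(2n-2)\big)$, we have, uniformly in $i$,
$$Y_i=v_i+\frac1n\sum_jw(x_i,x_j)-\frac1{2n^2}\sum_{j,l}w(x_j,x_l)+O(1/n).$$
Hoeffding's decomposition gives
$$n^{-2}\sum_{j,l}w(x_j,x_l)=\bar e+\frac2n\sum_j(e(x_j)-\bar e)+O_P(1/n).$$
So Lemma 5 applies with
$$a=e-\bar e/2,\qquad k(x,y)=w(x,y)-e(x)-e(y)+\bar e.$$

To identify its limit, put $c_f=\mathbb EF'(a(x_1))$. Up to a constant, the random variable in (6) is $f(a+v)+w(F'(a))-c_fe$. Up to a constant, this equals $\Phi_{W^\varepsilon}(\mathcal Tf)$, where
$$(\mathcal Tf)(t)=f(t-\bar e/2)-c_ft/2.$$
The map $\mathcal T$ is a triangular linear bijection of polynomials modulo constants, and it is the same under both hypotheses. Therefore $\mathcal N(\Gamma^b)$ is the image of $\mathcal N(\Gamma_{W_b^\varepsilon})$ under a bimeasurable bijection that does not depend on $b$. Such a map preserves total variation. Lemma 5 and data processing now give the upper bound, contiguity, and $\tau<1$.

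*Part 3.* We may assume $\nu_{W_0}=\nu_{W_1}$. For a polynomial $f$, let $F(t)=\mathbb Ef(t+v)$ and $\hat F(t)=F((1-\varepsilon)t+\varepsilon/2)$. Then
$$\Phi_{W^\varepsilon}f=\big[f(e+v)-F(e)+v\,\mathbb EF'(e)\big]+\Phi_W\hat F+\text{const}.$$
The bracket has conditional mean zero given $x$. Hence
$$\Gamma_{W^\varepsilon}(f)=\Gamma_W(\hat F)+\big(\text{a term depending only on }f,\ \varepsilon\text{ and }\nu_W\big).\tag{8}$$
The map $f\mapsto\hat F$ is a bijection of polynomials. So the two Gaussian laws coincide exactly when $\Gamma_{W_0}=\Gamma_{W_1}$. ∎

### B. Proof of Theorem 2

Consider a sample from any graphon bounded below by $\ell>0$, and put $\pi=D/\sum_iD_i$. W.h.p. all degrees and codegrees are at least $cn$, where $c=\ell^2/2$. Every entry of $\hat A^2$ is then at least $c/n$. By Doeblin's argument, each row of $\hat A^K$ is within $2(1-c)^{\lfloor K/2\rfloor}$ of $\pi$ in $\ell_1$.

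The entries of $\hat AM^{(0)}$ are $O(1/n)$. Since $\|\hat AX\Theta\|_\infty\le\|X\|_\infty\|\Theta\|_{col}$ and $|\sigma(x)|\le|x|$, the same bound holds for the input to every activation. Each activation therefore changes entries by $O(n^{-3})$. Propagating these errors through the remaining linear maps gives
$$\big\|\hat H-\pi^TM^{(0)}\Theta^{(0)}\cdots\Theta^{(K-1)}\big\|_\infty=O\big((1-c)^{K/2}+Kn^{-3}\big).$$
The second term is absent when $\sigma$ is the identity. For a deep network, the right side is $o(\epsilon_{res}/n)$.

Both noise densities have bounded variation, so this error changes the law of $H$ by $o(1)$ in total variation. Thus $H$ is asymptotically a randomized function of $D$, the same under both hypotheses. The lower bound follows from Theorem 1.

For the deep plain network with $\epsilon_{res}=n^{-5}$, we have $\|H-\pi\|_\infty\le2n^{-5}$ w.h.p. Distinct fractions with denominators at most $n^2$ differ by at least $n^{-4}$, so $H$ determines $\pi$. In turn, $\pi$ determines $D$ if the degrees have no common prime factor.

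Condition on the latent variables and on all edges not incident to vertex $n$. A given prime divides all of $D_1,\dots,D_{n-1}$ with probability at most $(1-\varepsilon/4)^{n-1}$. A union bound over the primes below $n$ completes the proof. ∎

### C. Proof of Theorem 3

The preceding proof gives $nH\approx D/\bar D+v$, where $v=aU$. Let $m$ be the expected degree vector given $(x_i)$. Let $\bar m\ge\ell(n-1)$ be its average.

Since $\bar D-\bar m=O_P(1)$, we have $\|D/\bar D-D/\bar m\|=o_P(1)$. By Lemma 2(1), we may replace $\bar D$ by $\bar m$.

Given $(x_i)$, the vector $(D-m)/(\kappa^2\bar m)$ is $O(\kappa^{-4}/n)$-subgaussian. Lemma 2(3) and Lemma 3(2), with $P=0$, then give
$$nH\approx m/\bar m+v.$$

Write $d=d_V$. We have $\bar m/(n\bar d_W)=1+\frac2n\sum_j(d(x_j)-1)+O_P(1/n)$. Also, $m_i/(n\bar d_W)-d(x_i)=O_P(\sqrt{\log n/n})$ uniformly in $i$. Expanding the quotient gives, uniformly in $i$,
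$$\frac{m_i}{\bar m}=d(x_i)+\frac1n\sum_jk(x_i,x_j)+O_P\Big(\frac{\sqrt{\log n}}n\Big),\qquad k(x,y)=V(x,y)-d(x)\big(2d(y)-1\big).$$
This is a model of the form in Lemma 5.

If $\nu_{V_0}\ne\nu_{V_1}$, an empirical moment separates the hypotheses. Otherwise Lemma 5 applies to the pair. The variable in (6) is
$$[f(d+v)-F(d)]+\Phi_V(F-c_F\,\mathrm{id})+\text{const},$$
and its variance is $\Gamma^a_V(f)$. This proves the limit formula.

The first term of $\Gamma^a_V$ depends only on $\nu_V$. As $f$ varies, $F-c_F\,\mathrm{id}$ ranges over all polynomials $g$ with $\int tg'\,d\nu_V=0$, because $c_{\mathrm{id}}=1$. This gives the criterion for the limit to be $1/2$. Twins satisfy it, since $\Gamma_V(f)=\Gamma_W\big(f(\cdot/\bar d_W)\big)$. ∎

### D. Proof of Theorem 4

*Part 1.* Write $d=d_W$. The moments of $\nu_W$ are star densities. Since $\Phi_W(t^k)=d^k+kW(d^{k-1})$, the coefficients of $\Gamma_W$ are polynomials in these moments and in the quantities $\langle d^j,Wd^k\rangle$ and $\langle Wd^j,Wd^k\rangle$. All of these are tree densities. This proves the claim, and also shows that the twin relation is closed in cut distance.

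*Part 2.* Let $W'$ be a twin of $W$, with degree function $d'$, and put $\nu=\nu_W$. For $g\in L^2(\nu)$, decompose
$$W'(g(d'))=(B'g)(d')+Rg,$$
where $Rg$ is orthogonal to all functions of $d'$. The operators $B$ and $B'$ are self-adjoint on $L^2(\nu)$, and $B1=B'1=\mathrm{id}$. Thus $\Delta=B'-B$ kills constants, and its range is orthogonal to constants.

For a bounded Borel function $g$, put $(\mathcal Ag)(t)=\int_0^tg+(Bg)(t)$. If $g=f'$ for a polynomial $f$, then
$$\Gamma_W(f)=\operatorname{Var}_\nu(\mathcal Ag),\qquad\Gamma_{W'}(f)=\operatorname{Var}_\nu(\mathcal Ag+\Delta g)+\|Rg\|^2.$$
Equating these and polarizing gives
$$\langle\mathcal Ag,\Delta h\rangle+\langle\Delta g,\mathcal Ah\rangle+\langle\Delta g,\Delta h\rangle+\langle Rg,Rh\rangle=0.\tag{9}$$
Polynomials are dense in $L^2(\nu+\mathrm{Leb})$, so (9) holds for all bounded Borel $g$ and $h$.

Suppose $\Delta g=0$. Taking $h=g$ in (9) gives $Rg=0$. Taking arbitrary $h$ then gives $\Delta\mathcal Ag=0$.

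If $W$ is cyclic, induction gives $\Delta g_k=0$ for all $k$, and hence $\Delta=0$.

If $\nu$ is carried by a Lebesgue-null set $E$, take $g=f'\mathbf 1_{E^c}$ for a polynomial $f$. Then $g=0$ in $L^2(\nu)$, while $\mathcal Ag=f-f(0)$ there. So $\Delta f=0$ for every polynomial $f$, and again $\Delta=0$.

In both cases $R=0$ as well, so $W'$ is equitable with operator $B$. By induction on a rooted tree, its rooted density is the same function of the degree of the root in $W$ and in $W'$. Integrating against $\nu$ shows that all tree densities agree.

*Part 3.* Let $W$ be a step graphon with values in $\{\ell,1\}$ and distinct block degrees. By Part 2, any twin has degree level sets of the same sizes, and the same average value between each two of them. If the twin takes values in $[\ell,1]$, these extreme averages force it to equal $W$.

Such graphons $W$ are dense. Indeed, $\{\ell,1\}$-valued step graphons are dense because finite graphs are dense among all graphons. After merging blocks with identical rows, a small generic change of the block sizes makes the degrees distinct.

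The space is compact and the twin relation is closed. So, for each $j$, the graphons having a twin at distance at least $1/j$ form a closed set. This set misses the dense family above. The intersection of the complements is the required dense $G_\delta$ set. ∎

### E. Proof of Theorem 5

If the degree distributions differ, Lemma 1 gives $d_{TV}(D^0,D^1)\to1$. If they agree but the forms $\Gamma$ differ, it gives
$$\liminf d_{TV}(D^0,D^1)\ge d_{TV}\big(\mathcal N(\Gamma_{W_0}),\mathcal N(\Gamma_{W_1})\big)>0.$$
So $\mathcal I$ is contained in the closed set of twin pairs.

Conversely, if $W_0$ and $W_1$ are twins, Theorem 1 gives $(W_0^\varepsilon,W_1^\varepsilon)\in\mathcal I$ for every $\varepsilon$. These pairs converge to $(W_0,W_1)$ as $\varepsilon\to0$. ∎

## VI. Conclusions and future work

After an arbitrarily small blurring, the degree sequence of a sample retains exactly two things about its graphon: the degree distribution $\nu_W$ and the form $\Gamma_W$. The first decides whether a deep GCN can classify with vanishing error. The two together decide whether it can beat guessing.

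Three questions remain open. First, without blurring or smooth noise, we have determined only the closure of the set of indistinguishable pairs. Section IV-C shows that the set itself depends on finer structure, such as atoms of the degree distribution. Second, our $\varepsilon$ is fixed, and we do not know how quickly it may decrease with $n$. Third, Theorems 4 and 5 show that the laws of the degree sequences, over all $n$, determine a generic graphon. We do not know whether they determine every graphon.

## References

[1] A. Magner, M. Baranwal and A. O. Hero III, "Fundamental limits of deep graph convolutional networks," arXiv:1910.12954.

[2] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," *ICLR*, 2017.

[3] K. Oono and T. Suzuki, "Graph neural networks exponentially lose expressive power for node classification," *ICLR*, 2020.

[4] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," arXiv:1909.04122.

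[5] J. Böker, R. Levie, N. Huang, S. Villar and C. Morris, "Fine-grained expressivity of graph neural networks," arXiv:2306.03698.

[6] P. J. Bickel, A. Chen and E. Levina, "The method of moments and degree distributions for network models," *Ann. Statist.*, vol. 39, 2011.

[7] J.-F. Delmas, J.-S. Dhersin and M. Sciauveau, "Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon," arXiv:1807.09989.

[8] R. Lunde and S. Lahiri, "Uniform central limit theorems for degree distributions of sparse graphon models," arXiv:2611.06892.

[9] S. Ouadah, S. Robin and P. Latouche, "Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases," arXiv:1507.08140.

[10] S. Dan, "Two-sample testing for random graphs without vertex correspondence," arXiv:2610.07503.

[11] B. D. McKay and N. C. Wormald, "The degree sequence of a random graph. I. The models," *Random Structures Algorithms*, vol. 11, 1997.

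[12] A. Liebenau and N. Wormald, "Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph," arXiv:1702.08373.

[13] A. Barvinok and J. A. Hartigan, "The number of graphs and a random graph with a given degree sequence," *Random Structures Algorithms*, vol. 42, 2013.

[14] O. Cooley, M. Kang and O. Pikhurko, "On a question of Vera T. Sós about size forcing of graphons," arXiv:2103.09114.

[15] A.-S. Sznitman, "Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated," *J. Funct. Anal.*, vol. 56, 1984.

[16] T. Shiga and H. Tanaka, "Central limit theorem for a system of Markovian particles with mean field interactions," *Z. Wahrsch. Verw. Gebiete*, vol. 69, 1985.

[17] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, 1988.

[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

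[19] D. R. McDonald, "On local limit theorem for integer-valued random variables," *Theory Probab. Appl.*, vol. 24, 1980.

[20] J. Hájek and Z. Šidák, *Theory of Rank Tests*. Academic Press, 1967.

[21] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[22] A. Lindquist and G. Picci, *Linear Stochastic Systems*. Springer, 2015.

[23] L. Pósa, "Hamiltonian circuits in random graphs," *Discrete Math.*, vol. 14, 1976.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
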